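\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{hypothesis}{Sparse parity hypothesis}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathrm{Risk}}

\title{Classification with Unknown Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for classification with sparse overlapping groups take the groups as input. We show that when many related tasks are available, the groups need not be known. Suppose each task uses $l$ features from each of $k$ groups, out of an unknown family of $K$ groups of size $L$ among $p$ features. We assume nothing about how the groups overlap, which ones each task uses, or the sizes of the coefficients. With known groups, the benchmark number of labels per task is $D=k\log(K/k)+kl\log(eL/l)$. Let $\Gamma=eKL/(kl)$. For every $B\ge1$ we give an estimator that, from $O(\Gamma^{2+\epsilon}\log p)$ tasks and in time polynomial in $\Gamma^B$ and the size of the data, needs only $O(D+kl\log(k)/B)$ labels per task. In quasi-polynomial time, $\Gamma^{1+\epsilon}\log p$ tasks and $O(D)$ labels suffice. We prove statistical query lower bounds that match both the extra term $kl\log(k)/B$ and the exponent $2$. If sparse parities are hard to learn with noise, then no polynomial time estimator can remove the extra term.
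\end{abstract}

\section{Introduction}

A linear classifier in high dimensions can be learned from few labels when it uses few features. Fewer labels still are needed when the features come in groups that tend to be relevant together, such as the genes in a pathway or the voxels in a region of the brain. The group lasso \cite{YL} and its version for overlapping groups \cite{JOV} exploit this. Rao, Nowak, Cox and Rogers \cite{RNCR} allowed the groups both to overlap and to be sparse inside, and bounded the number of labels needed by their SOGlasso.

In all of these methods the user supplies the groups, and the guarantee is only as good as that choice. For fMRI data, Rao et al.\ used small rectangular patches of voxels. They closed their paper by asking whether other groupings, based for example on functional connectivity or geodesic distance, would be better.

We show that the choice can be left to the data. Given enough subjects, one estimator competes with every possible grouping at once. This holds even when each subject has too few labels to be learned alone.

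\subsection{Model and Results}

There are $T$ independent tasks, which we call subjects. Subject $t$ has a unit vector $x_t\in\R^p$ and supplies $n$ independent pairs $(\phi_{ti},y_{ti})$ with
\begin{equation}\label{model}
\phi_{ti}\sim N(0,I_p),\qquad y_{ti}\in\{-1,+1\},\qquad \E[y_{ti}\mid\phi_{ti}]=f_t(\langle\phi_{ti},x_t\rangle).
\end{equation}
As in \cite{PV,RNCR}, the link $f_t$ is unknown. We only assume that $\rho_t:=\E[f_t(g)g]\ge1/\sigma>0$ for $g\sim N(0,1)$, which forces $\sigma\ge1$. The error of an estimator is
\[
\Risk=\E\,\frac1T\sum_{t=1}^T\|\hat x_t-x_t\|^2 .
\]

\begin{definition}
The vectors $x_1,\dots,x_T$ are \emph{$(K,L,k,l)$-structured} if there is a family $\G$ of at most $K$ subsets of $\{1,\dots,p\}$, each of size at most $L$, with the following property. The support of every $x_t$ is a union of at most $k$ sets, each of which has at most $l$ elements and lies in a member of $\G$.
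\end{definition}

The estimator knows the four numbers but not $\G$. We assume $p\ge2$, $k\le\min\{K,p\}$ and $l\le L\le p$, and write
\[
s=kl,\qquad \Gamma=\frac{eKL}{kl},\qquad D=k\log\frac Kk+kl\log\frac{eL}{l},\qquad D_B=D+\frac{kl\log k}{B}.
\]
Roughly $\Gamma$ subjects are needed just to use each feature of each group once. The letters $C$ and $c$ denote positive universal constants.

The quantity $D$ is the benchmark of \cite{RNCR} for known groups. It is also the minimax complexity in regression with known disjoint groups \cite{CZZ}. Without groups, the corresponding quantity is $s\log(p/s)$. Our main result is the following.

\medskip
\emph{With about $\Gamma^2\log p$ subjects and no knowledge of the groups, $O(\sigma^2D_B)$ labels per subject suffice, in time polynomial in $\Gamma^B$ and the size of the data.}
\medskip

For $B=1$ this is the benchmark with $L$ replaced by $kL$. It is of order $D$ whenever $k$ is at most a fixed power of $eL/l$.

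\subsection{Motivation: Multitask Learning without a Common Support}

Multitask feature selection usually assumes that all subjects use one small set of features, or one low dimensional subspace. Our model is weaker. The subjects share a repertoire of regions, and each uses a few features from a few of them. The supports may cover all $p$ features evenly, and the matrix of coefficients may have full rank. In that case, what the subjects have in common is only which features occur together. The multitask model of \cite{RCNR,RNCR}, where all subjects use the same $k$ groups, is the special case $K=k$.

It is natural to try to estimate each support and then look for patterns. This fails in the regime of interest: when $n$ is much smaller than $s\log(p/s)$, no support can be estimated before the patterns are known.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A linear program that chooses the groups.} One linear program selects a shared dictionary of small sets and fits all subjects with it. Its risk is $O(\sigma^2D/n)$. For comparison, the bound of \cite{RNCR} for one subject with known groups is $O(\sigma R\sqrt{D/n})$, where $R$ is the largest number of groups containing a feature.
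\item \textbf{A polynomial time version.} We estimate how often sets of features are active together, without estimating any support. This reduces the program to polynomial size, and the risk becomes $O(\sigma^2D_B/n)$.
\item \textbf{Matching computational lower bounds.} The fast version uses more labels and more subjects. We show that statistical query algorithms must pay both prices. Under a standard hardness hypothesis, every polynomial time algorithm must use more labels.
\end{enumerate}

\subsection{Past Work}

Guarantees for known groups appear in \cite{JOV,HZM,RNCR,JRD,CZZ}, among others. The closest work on our problem is by Shervashidze and Bach \cite{SB}, who learn weights on a given list of candidate groups, and by Frecon, Salzo and Pontil \cite{FSP}, who learn a partition of the features by bilevel optimization. Both use many tasks. To our knowledge, neither they nor later authors prove that a learned grouping attains the sample complexity of the true one.

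Other multitask results assume a common support \cite{LPGT,KLW,BBTUZ}, clusters of tasks with a common support \cite{KYL}, or a common subspace \cite{TJJ}. Provable dictionary learning \cite{AGM} also uses co-occurrence, but with random supports and fully observed signals.

Several of our tools are classical. The budget constraint in our program is that of the $k$-median relaxation \cite{CGTS}. Covering supports by blocks of logarithmic size appears in \cite{HZM}. Our search for frequent sets is the Apriori algorithm \cite{AS}, and characteristic functions were used to count nonzero normal means in \cite{Jin}. The lower bounds use the correlation method for statistical queries \cite{Kearns,FGRVX}, codes hidden by a permutation as in \cite{BHW}, and a tree construction with a hybrid argument in the style of \cite{GGM}.

\subsection{Organization}

Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} analyzes the linear program and shows how to make it small. Section~\ref{sec:upper} proves the upper bounds and extends them to correlated features. Section~\ref{sec:lower} and the appendix prove the lower bounds, and Section~\ref{sec:conc} concludes.

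\section{Main Results: Classification with Unknown Groups}\label{sec:main}

\subsection{A Linear Program that Chooses the Groups}

Fix $\epsilon\in(0,1]$ and $B\in[1,\infty]$, with $D_\infty=D$. Set $\delta=\epsilon/10$ and
\[
m=\min\left\{l,\ \left\lceil\frac{\delta\log\Gamma}{\log(eL/l)+B^{-1}\log k}\right\rceil\right\},\qquad M=s\Gamma^{1+2\delta},\qquad\lambda=64\log\Gamma .
\]
Call a set of features \emph{small} if it is nonempty and has at most $m$ elements. Let
\[
z_t=\frac1{\sqrt n}\sum_{i=1}^n y_{ti}\phi_{ti}.
\]
Given a family $\A$ of small sets, we solve
\begin{equation}\label{lp}
\begin{aligned}
\max_{u,v,w}\quad&\sum_{t=1}^T\Big(\sum_{j=1}^pz_{tj}^2u_{tj}-\lambda\sum_{A\in\A}v_{tA}\Big)\\
\text{s.t.}\quad&0\le u_{tj}\le1,\qquad u_{tj}\le\sum_{A\ni j}v_{tA},\qquad 0\le v_{tA}\le w_A,\qquad\sum_{A\in\A}w_A\le M .
\end{aligned}
\end{equation}
Here $w_A$ says whether $A$ is in the shared dictionary, $v_{tA}$ whether subject $t$ uses it, and $u_{tj}$ whether subject $t$ keeps feature $j$. We do not round the solution. We put $\hat\theta_{tj}=u_{tj}z_{tj}$ and $\hat x_t=\hat\theta_t/\|\hat\theta_t\|$, taking any unit vector if $\hat\theta_t=0$.

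\begin{theorem}\label{thm:full}
Let $x_1,\dots,x_T$ be $(K,L,k,l)$-structured, with $T\ge\Gamma^{1+\epsilon}\log p$. Take $B=\infty$ and let $\A$ consist of all small sets. Then (\ref{lp}) has size $Tp^{O(\log\Gamma)}$, and
\[
\Risk\le\frac C\epsilon\,\frac{\sigma^2D}{n}.
\]
\end{theorem}

Our main theorem replaces the family of all small sets by a short list computed from the data.

\begin{theorem}\label{thm:main}
Let $x_1,\dots,x_T$ be $(K,L,k,l)$-structured, with $T\ge C\Gamma^{2+\epsilon}\log p$, and let $1\le B<\infty$. Let $\A$ be the family computed in Section~\ref{sec:screen}. The number of operations needed to compute $\A$ and the size of (\ref{lp}) are polynomial in $p,n,T$ and $\Gamma^B$, and
\[
\Risk\le\frac C\epsilon\,\frac{\sigma^2}{n}\left(k\log\frac Kk+kl\log\frac{eL}l+\frac{kl\log k}{B}\right).
\]
\end{theorem}

\subsubsection*{Remarks}
\begin{itemize}
\item Neither risk bound depends on the overlap or on $p$. The number $K$ need only count the groups that some subject uses.
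\item The groups need not be identifiable, and we do not claim to recover them. Searching over all families $\G$ would mean examining up to $p^{KL}$ candidates.
\item The exponent $1$ in Theorem~\ref{thm:full} cannot be lowered. If $L=l$ and $T\le K/k$, each subject can have its own groups. Lemma~\ref{lem:count} then shows that order $s\log(p/s)$ labels are needed when $p/s$ is large.
\item The model includes unknown connectivity. Suppose each support has at most $s_0$ features and forms at most $g$ connected components in an unknown graph of maximum degree $d\ge2$. Take $L=l=\lceil\log p/\log d\rceil$, and let the groups be the vertex sets of walks on at most $l$ vertices. Then $K\le2p^2$. Cutting up a tour of a spanning tree of each component gives $k\le g+2s_0/l$. Hence $D=O(g\log p+s_0\log d)$.
\end{itemize}

\subsection{The Price of Efficiency}

Theorem~\ref{thm:main} uses $\Gamma^2$ subjects instead of $\Gamma$, and $D_B$ labels instead of $D$. We first show that both losses are necessary in the statistical query model \cite{Kearns,FGRVX}.

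A \emph{population} is a distribution on a $(K,L,k,l)$-structured set of unit vectors. A random subject draws $x$ from the population and supplies $n$ examples with $y=\operatorname{sign}\langle\phi,x\rangle$. A \emph{$(q,T)$-learner} adaptively chooses $q$ functions $\psi$ from the data of a subject to $[0,1]$. For each, it is told $\mu=\E\psi$ with error at most $\max\{1/T,\sqrt{\mu/T}\}$, which models an average over $T$ subjects. It then outputs a decoder, which may be any function of the data of a new subject. The learner is \emph{successful} if, for every population and every valid way of answering, the decoder achieves $\|\hat x-x\|^2\le1/2$ with probability at least $1/2$.

\begin{theorem}\label{thm:sq}
Fix $1\le B<\infty$ and $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(a)] For every large even $k$ there are $K$, $L=l$ and $p\le k^2$, with $k\le\Gamma\le k^2$ and $D\le3kl$, such that every successful learner with $q,T\le\Gamma^B$ needs
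\[
n\ge c\,\frac{kl\log k}{B}.
\]
\item[(b)] Let $K$ be large, $k=1$, $L=l=\lceil\log K\rceil$ and $p=lK^5$, so that $\Gamma=eK$ and $D\le2l$. Every successful learner with $q\le K^B$ and $T\le K^{2-\epsilon}$ needs
\[
n\ge\frac{c\,\epsilon}{B}\,l\log p .
\]
\end{enumerate}
\end{theorem}

Part (a) matches the last term of Theorem~\ref{thm:main}, including its dependence on $B$. Part (b) says that below $\Gamma^2$ subjects, such learners gain only a constant factor over ignoring the groups.

To cover all algorithms we need a hypothesis. A \emph{parity oracle} with parameters $(N,d,\eta)$ holds a uniformly random set $I\subset\{1,\dots,N\}$ of size $d$. It returns independent pairs $(X,Y)$, where $X$ is uniform in $\{0,1\}^N$ and $Y$ is $\bigoplus_{j\in I}X_j$, flipped with probability $\eta$. The best known algorithms for detecting such a parity take time $N^{\Omega(d)}$; see \cite{Val}. We assume only that the exponent is unbounded.

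\begin{hypothesis}
For every $\eta\in(0,1/2)$ and every $c'$ there is a $d$ with the following property. No randomized algorithm running in time $O(N^{c'})$ distinguishes the parity oracle from uniform bits, with error probability at most $1/3$, for all large $N$.
\end{hypothesis}

\begin{theorem}\label{thm:parity}
Assume the sparse parity hypothesis. For all $C_0,c_0\ge1$ there is a finite $B$ such that no estimator running in time $(pnTKL)^{c_0}$ has $\Risk\le C_0\sigma^2D_B/n$ on all structured instances with $T\ge(pKL)^{c_0}$. In particular, no polynomial time estimator attains $O(\sigma^2D/n)$ from polynomially many subjects.
\end{theorem}

\section{Analysis of the Linear Program}\label{sec:analysis}

Since $\E[y_{ti}\phi_{ti}]=\rho_tx_t$, we can write
\[
z_t=\theta_t+\xi_t,\qquad\theta_t=\sqrt n\,\rho_tx_t,\qquad\E\xi_t=0,\qquad\E\xi_{tj}^2\le1 .
\]
Let $S_t$ be the support of $x_t$, and let $U_t=\{j:|\theta_{tj}|\ge12\}\subseteq S_t$. We write $z_{t,A}$ for $z_t$ with the entries outside $A$ set to zero, and similarly for other vectors.

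We record the properties of $m$ that we use:
\begin{equation}\label{mfacts}
m\le e^{m-1}\le(eL/l)^{m-1}\le\Gamma^\delta,\qquad k^{m-1}\le\Gamma^{\delta B},\qquad\frac sm\log\Gamma\le\frac{D_B}\delta .
\end{equation}
The first two follow from $(m-1)(\log(eL/l)+B^{-1}\log k)\le\delta\log\Gamma$. The third follows from $k\log\Gamma\le D$ if $m=l$, and from the formula for $m$ otherwise.

\subsection{Properties of the Program}

The first lemma is deterministic. It says that (\ref{lp}) does as well as any dictionary of $M$ sets from $\A$, up to a noise term
\[
\Delta=\max_{A\text{ small}}\ \sum_{t=1}^T\big(\|\xi_{t,A}\|^2-\lambda/2\big)_+ .
\]
Call families $\B_1,\dots,\B_T\subseteq\A$ \emph{admissible} if $\B_t$ covers $U_t$ for each $t$ and $|\bigcup_t\B_t|\le M$.

\begin{lemma}\label{lem:basic}
For any admissible families, every solution of (\ref{lp}) satisfies
\[
\sum_t\|\hat\theta_t-z_{t,S_t}\|^2\le\sum_t\Big(\|z_{t,S_t\setminus U_t}\|^2+\lambda|\B_t|\Big)+2M\Delta .
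\]
\end{lemma}
\begin{proof}
Let $E_0$ be the sum on the right, and put
\[
E_1=\sum_t\sum_{j\in S_t}z_{tj}^2(1-u_{tj}),\qquad E_2=\sum_t\sum_{j\notin S_t}z_{tj}^2u_{tj},\qquad V=\sum_{t,A}v_{tA}.
\]
Since $u_{tj}\in[0,1]$, the left side is at most $E_1+E_2$. The indicators of $U_t$, $\B_t$ and $\bigcup_t\B_t$ form a feasible point. Comparing objective values gives $E_1\le E_0+E_2-\lambda V$. Outside $S_t$ we have $z_t=\xi_t$, so the constraints give
\[
E_2\le\sum_{t,A}v_{tA}\|\xi_{t,A}\|^2\le\frac{\lambda V}2+\sum_Aw_A\sum_t\big(\|\xi_{t,A}\|^2-\lambda/2\big)_+\le\frac{\lambda V}2+M\Delta .
\]
Hence $E_1+E_2\le E_0+2E_2-\lambda V\le E_0+2M\Delta$.
\end{proof}

The penalty $\lambda$ is too small to control the noise in all small sets for any one subject. The budget $M$ makes it enough to control each set on average over the subjects.

\begin{lemma}\label{lem:noise}
If $T\ge\Gamma^{1+3\delta}\log p$, then $M\,\E\Delta\le32sT$.
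\end{lemma}
\begin{proof}
By symmetrization, and because $\cosh$ is even,
\[
\E e^{\langle a,\,y\phi-\E y\phi\rangle}\le\E\cosh(2\langle a,y\phi\rangle)=\E\cosh(2\langle a,\phi\rangle)\le e^{2\|a\|^2}.
\]
So $\E e^{\langle a,\xi_t\rangle}\le e^{2\|a\|^2}$ for all $a$. With $g$ an independent standard Gaussian vector on a small set $A$,
\[
\E e^{\|\xi_{t,A}\|^2/16}=\E e^{\langle g,\xi_t\rangle/\sqrt8}\le\E e^{\|g\|^2/4}\le2^{m/2}.
\]
Therefore $\E\exp\big(\frac1{16}(\|\xi_{t,A}\|^2-\lambda/2)_+\big)\le1+2^{m/2}\Gamma^{-2}$. The subjects are independent and there are at most $p^m$ small sets. Jensen's inequality gives
\[
\E\Delta\le16\big(m\log p+T2^{m/2}\Gamma^{-2}\big).
\]
By (\ref{mfacts}), $Mm\log p\le sT$ and $M2^{m/2}\Gamma^{-2}\le\sqrt2\,s\Gamma^{3\delta-1}\le s$.
\end{proof}

Next we build a good dictionary from the unknown groups. Give each feature one of $J=\lceil l/m\rceil$ colors, independently and uniformly. A \emph{piece} is a small monochromatic subset of a group in $\G$. Let $P$ be the number of pieces.

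\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(i)] If $a\ge1$ and $|X|\le al$, the expected number of small monochromatic subsets of $X$ is at most $l(ea)^m$. In particular, $\E P\le s\Gamma^{1+\delta}$.
\item[(ii)] For every coloring, each $U_t$ is a disjoint union of at most $3s/m$ pieces.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $|X|/J\le am$, the expectation is
\[
\sum_{i=1}^m\binom{|X|}iJ^{1-i}\le J\sum_{i=1}^m\frac{(am)^i}{i!}\le l(ea)^m .
\]
Taking $a=L/l$ gives $\E P\le Kl(eL/l)^m=s\Gamma(eL/l)^{m-1}\le s\Gamma^{1+\delta}$.

(ii) Split $U_t$ into at most $k$ disjoint parts, each of size at most $l$ and inside a group. Split each part by color, and cut each color class into as few small sets as possible. Each part yields at most $J+l/m\le3l/m$ pieces.
\end{proof}

\subsection{Solving the Problem in Polynomial Time}\label{sec:screen}

We want a short list that contains every piece used by many subjects. Define
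\[
\Psi(\theta)=\frac12\left(1-\frac{\sin(\theta/3)}{\theta/3}\right),\qquad\pi(A)=\frac1T\sum_{t=1}^T\prod_{j\in A}\Psi(\theta_{tj}).
\]
We have $0\le\Psi\le1$ and $\Psi(0)=0$. Also $\Psi(\theta)\ge3/8>1/e$ when $|\theta|\ge12$. Thus $\pi(A)$ is a smoothed frequency with which all features of $A$ are active, and it can only decrease as $A$ grows.

We estimate $\pi(A)$ without knowing the links. For each $t$ draw a Poisson variable $N_t$ with mean $n/9$. For each $(t,j)$, with probability $1/2$ set $\omega_{tj}=0$ and $\zeta_{tj}=1$. Otherwise draw $\omega_{tj}$ uniformly from $[-1,1]$ and set $\zeta_{tj}=-1$. All these draws are independent. Put
\[
W_{tA}=\Big(\prod_{j\in A}\zeta_{tj}\Big)\operatorname{Re}\prod_{i=1}^{N_t}\Big(1+\frac{3\sqrt{-1}}{\sqrt n}\,y_{ti}\langle\phi_{ti},\omega_{t,A}\rangle\Big).
\]
For the analysis we imagine that each subject has an infinite sequence of examples. The estimator uses only the first $n$:
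\[
\hat\pi(A)=\frac1T\sum_tW_{tA}\,\mathbf 1\{N_t\le n,\ |W_{tA}|\le e^m/\tau\},\qquad\tau=\frac{\Gamma^{-1-4\delta}}{20}.
\]

\begin{lemma}\label{lem:freq}
Suppose $n\ge10\log\Gamma$ and $T\ge C\Gamma^{2+10\delta}\log p$. With probability at least $1-\Gamma^{-\delta}$, we have $|\hat\pi(A)-\pi(A)|\le3\tau$ for all small $A$.
\end{lemma}
\begin{proof}
If $N$ is Poisson with mean $\nu$ and the $Y_i$ are i.i.d., integrable and independent of $N$, then $\E\prod_{i\le N}Y_i=\exp(\nu(\E Y_1-1))$. Apply this to the product over $i$ in $W_{tA}$ and to its squared modulus. Given $\omega_t$, the product has mean $\exp(\sqrt{-1}\,\langle\theta_t,\omega_{t,A}\rangle/3)$ and mean squared modulus at most $\exp\|\omega_{t,A}\|^2$. Since $\E[\zeta_{tj}e^{\sqrt{-1}\,\theta\omega_{tj}/3}]=\Psi(\theta)$, we obtain
\[
\E W_{tA}=\prod_{j\in A}\Psi(\theta_{tj}),\qquad\E W_{tA}^2\le e^m .
\]

We have $\Pr(N_t>n)\le(e/9)^n\le e^{-n}$. By the Cauchy--Schwarz inequality, discarding this event changes the mean by at most $e^{(m-n)/2}$. This is at most $\tau$, because $m+2\log(1/\tau)\le10\log\Gamma$. Discarding the large values changes the mean by at most $\tau e^{-m}\E W_{tA}^2\le\tau$. So the bias of $\hat\pi(A)$ is at most $2\tau$.

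By Bernstein's inequality,
\[
\Pr\big(|\hat\pi(A)-\E\hat\pi(A)|>\tau\big)\le2\exp\big(-T\tau^2/(4e^m)\big).
\]
By (\ref{mfacts}), $e^m\tau^{-2}\le400e\,\Gamma^{2+9\delta}$ and $\log(2p^m\Gamma^\delta)\le3\Gamma^\delta\log p$. A union bound over the small sets finishes the proof.
\end{proof}

The family $\A$ in Theorem~\ref{thm:main} is computed as follows.
\begin{enumerate}
\item Color the features at random with $J$ colors. Let $\A_0=\{\emptyset\}$.
\item For $i=1,\dots,m$, let $\A_i$ consist of the monochromatic sets $A\cup\{j\}$ with $A\in\A_{i-1}$, $j\notin A$ and $\hat\pi(A\cup\{j\})\ge4\tau$.
\item If at any moment more than $55s\Gamma^{2B}$ nonempty sets have been kept, stop and return the $p$ singletons. Otherwise return the singletons together with $\A_1,\dots,\A_m$.
\end{enumerate}
Each kept set leads to at most $p$ evaluations of $\hat\pi$, each costing $O(Tnm)$ operations. Since $s\le p^2$, this proves the claims about running time and size in Theorem~\ref{thm:main}.

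\section{Proof of Theorem~\ref{thm:full}, Theorem~\ref{thm:main} and an Extension to Correlated Features}\label{sec:upper}

Normalizing gives $\|\hat x_t-x_t\|\le2\|\hat\theta_t-\theta_t\|/\|\theta_t\|$, and $\|\theta_t\|^2\ge n/\sigma^2$. Also
\[
\E\|z_{t,S_t}-\theta_t\|^2\le s,\qquad\E\|z_{t,S_t\setminus U_t}\|^2\le145s .
\]
The hypothesis of Lemma~\ref{lem:noise} holds in both theorems. So Lemmas~\ref{lem:basic} and \ref{lem:noise} give
\begin{equation}\label{master}
\Risk\le\frac{8\sigma^2}n\Big(210s+\lambda\,\E\frac1T\sum_t|\B_t|\Big)
\end{equation}
for any admissible families. Both $\A$ and the $\B_t$ may depend on the data, because $\Delta$ is a maximum over all small sets.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
By Lemma~\ref{lem:pieces}(i), some coloring has $P\le M$. For this coloring, the partitions in Lemma~\ref{lem:pieces}(ii) are admissible, and $\lambda|\B_t|\le192D/\delta$ by (\ref{mfacts}). Now use (\ref{master}) and $s\le D$. The size bound follows from $m\le1+\log\Gamma$.
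\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n<10\log\Gamma$ the bound is trivial, since $\Risk\le4$ and $\sigma^2D\ge\log\Gamma$. Otherwise consider three events:
\begin{enumerate}
\item[(E1)] $|\hat\pi(A)-\pi(A)|\le3\tau$ for all small $A$;
\item[(E2)] $P\le M$;
\item[(E3)] at most $55s\Gamma^{2B}$ small monochromatic sets have $\pi(A)\ge\tau$.
\end{enumerate}
Each fails with probability at most $\Gamma^{-\delta}$. For (E1) this is Lemma~\ref{lem:freq}, and for (E2) it follows from Lemma~\ref{lem:pieces}(i) and Markov's inequality. For (E3), note that subject $t$ contributes to $\pi(A)$ only if $A\subseteq S_t$. Lemma~\ref{lem:pieces}(i) with $a=k$ gives
\[
\frac1\tau\,\E\sum_{A\text{ small, monochromatic}}\pi(A)\le\frac{l(ek)^m}\tau\le20e\,s\,\Gamma^{1+5\delta+\delta B}\le55s\Gamma^{2B-\delta},
\]
and Markov's inequality applies again.

Suppose all three events hold. Every kept set has $\pi(A)\ge\tau$, so the search does not stop early. Call a piece \emph{frequent} if it lies in $U_t$ for at least $T\Gamma^{-1-3\delta}$ subjects, and \emph{rare} otherwise. Every nonempty subset $A$ of a frequent piece is monochromatic and has
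\[
\pi(A)\ge e^{-m}\Gamma^{-1-3\delta}\ge\Gamma^{-1-4\delta}/e\ge7\tau ,
\]
so $\hat\pi(A)\ge4\tau$. By induction on size, all these subsets are kept. Hence $\A$ contains every frequent piece.

Form $\B_t$ from the partition in Lemma~\ref{lem:pieces}(ii) by breaking each rare piece into singletons. These singletons are pieces too, so the families are admissible by (E2). Moreover,
\[
\frac1T\sum_t|\B_t|\le\frac{3s}m+mP\,\Gamma^{-1-3\delta}.
\]

If one of the events fails, let $\B_t$ consist of the singletons of $U_t$. These families are admissible because $KL\le M$, and $|\B_t|\le s$.

Combining the two cases, and using $m\,\E P\le s\Gamma^{1+2\delta}$, we get
\[
\lambda\,\E\frac1T\sum_t|\B_t|\le64\log\Gamma\Big(\frac{3s}m+4s\Gamma^{-\delta}\Big)\le\frac{448D_B}\delta .
\]
The last step uses (\ref{mfacts}) and $\Gamma^{-\delta}\log\Gamma\le1/\delta$. The theorem follows from (\ref{master}).
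\end{proof}

\subsection{Extension to Correlated Features}

As in \cite{RNCR}, known correlations cost a factor of the condition number.

\begin{corollary}
Suppose $\phi_{ti}\sim N(0,\Sigma_t)$, where $\Sigma_t$ is known and has condition number at most $\kappa$, and $\|\Sigma_t^{1/2}x_t\|=1$. Then Theorems~\ref{thm:full} and \ref{thm:main} hold for the loss $\|\Sigma_t^{1/2}(\hat x_t-x_t)\|^2$, with the risk bounds multiplied by $\kappa$.
\end{corollary}
\begin{proof}
Let $a_t^2$ be the least eigenvalue of $\Sigma_t$, and run the estimator on $\phi'_{ti}=a_t\Sigma_t^{-1}\phi_{ti}$. This vector is centered Gaussian with covariance at most $I$, and $\E[y_{ti}\phi'_{ti}]=a_t\rho_tx_t$. The bounds on $\|\hat\theta_t-\theta_t\|$ used only these two facts, so they hold with $\theta_t=\sqrt n\,a_t\rho_tx_t$. Normalize so that $\|\Sigma_t^{1/2}\hat x_t\|=1$. The loss is then at most $4\kappa\sigma^2\|\hat\theta_t-\theta_t\|^2/n$.
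\end{proof}

\section{Proof of the Lower Bounds}\label{sec:lower}

In all our examples, the features are pairs $(j,b)$ of a position $j\le N$ and a symbol $b$ from an alphabet of size $Q$. A word $a=(a_1,\dots,a_N)$ defines the unit vector
\[
x(a)=\frac1{\sqrt N}\sum_{j=1}^Ne_{(j,a_j)} .
\]
A uniformly random word takes many labels to learn. We will construct structured words that efficient learners cannot handle any better.

\begin{lemma}\label{lem:count}
Let $Q\ge2^{20}$, let $n\le N\log_2(Q)/64$, and let $a$ be a uniform word. Let $\hat x$ be computed from $n$ binary labels, together with features and side information that are jointly independent of $a$. Then $\Pr(\|\hat x-x(a)\|^2\le1/2)\le Q^{-N/64}$.
\end{lemma}
\begin{proof}
Condition on the features and side information. There are then at most $2^n\le Q^{N/64}$ possible outputs. Fix a nonzero one, and let $v$ be the unit vector in its direction. Success requires $\langle v,x(a)\rangle\ge1/2$.

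At most $16N$ entries of $v$ have magnitude at least $1/(4\sqrt N)$. Let $Y$ be the number of these in the support of $x(a)$. Then $\langle v,x(a)\rangle\le1/4+\sqrt{Y/N}$, so success requires $Y\ge N/16$. The variable $Y$ is a sum of independent indicators with $\E Y\le16N/Q$. By Chernoff's bound,
\[
\Pr(Y\ge N/16)\le(256e/Q)^{N/16}\le Q^{-N/32}.
\]
A union bound over the outputs finishes the proof.
\end{proof}

In both parts of Theorem~\ref{thm:sq} we choose the population at random and fix the coins of the learner. We specify a \emph{reference answer} to each query, which does not depend on the population, and give that answer whenever it is valid. Running the learner on the reference answers produces a fixed list of queries and a fixed decoder. It suffices to show that these answers are all valid with probability $1-o(1)$, and that this decoder succeeds with probability $o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:sq}(a)]
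Put $h=k/2$, $r=\lceil18B\rceil$ and $L=l=\lceil\log k\rceil$. Let $Q$ be the least power of two with $Q^r\ge k$. Use $N=h(l+1)$ positions, and set $K=kQ^r$ and $p=NQ$. For large $k$ the stated bounds on $p$, $\Gamma$ and $D$ hold. So do
\[
r\le l\le Q,\qquad Q\ge2^{20},\qquad l^2Q\le h/2,\qquad l^2/h\le k^{-1/2}.
\]

Let $\mathcal C\subset\mathbb F_Q^l$ be a Reed--Solomon code of dimension $r$, that is, the evaluations at $l$ distinct points of the polynomials of degree less than $r$. Any $r$ entries of a uniform codeword are independent and uniform, and they determine the codeword.

Choose $h$ disjoint ordered blocks of $l$ positions at random. The population is the law of $x(a)$ when each block carries an independent uniform codeword and the other $h$ positions carry independent uniform symbols. It is $(K,l,k,l)$-structured: take one group for each block and codeword, and a singleton for each remaining position and symbol.

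\emph{One block.} Consider uniform words on $N'\ge h$ positions. For an ordered $l$-tuple $I$ of distinct positions, let $\chi_I(a)=Q^{l-r}\mathbf 1\{a_I\in\mathcal C\}-1$. Suppose $I$ and $I'$ share $i$ positions. In $\langle\chi_I,\chi_{I'}\rangle=\E_a\chi_I\chi_{I'}$, each factor may be replaced by its conditional mean given the shared symbols. That mean is zero if $i\le r$, and otherwise has second moment $Q^{i-r}-1$. A uniform $I'$ shares $i$ positions with $I$ with probability at most $(l^2/h)^i$. Hence, for every $I$,
\[
\E_{I'}|\langle\chi_I,\chi_{I'}\rangle|\le\sum_{i>r}(l^2/h)^iQ^{i-r}\le(l^2/h)^r\le k^{-r/2}.
\]
Let $F$ be a function from words to $[0,1]$. Planting a codeword on $I$ changes its mean by $b_I=\langle F,\chi_I\rangle$. For uniform $I$,
\[
(\E b_I^2)^2=\langle F,\E\, b_I\chi_I\rangle^2\le\E\big[b_Ib_{I'}\langle\chi_I,\chi_{I'}\rangle\big]\le k^{-r/2}\,\E b_I^2 ,
\]
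where the last step uses $|b_Ib_{I'}|\le(b_I^2+b_{I'}^2)/2$. So $\E b_I^2\le k^{-r/2}$.

\emph{All blocks.} Let $\mu_j$ be the mean of $F$ when only the first $j$ blocks carry codewords and all other symbols are uniform. Condition on the locations of the first $j-1$ blocks, and average $F$ over their codewords. The one block bound, applied to the remaining positions, gives $\E(\mu_j-\mu_{j-1})^2\le k^{-r/2}$. By the triangle inequality and Markov's inequality,
\[
\Pr\big(|\mu_h-\mu_0|>k^{-2B}\big)\le h^2k^{4B-r/2}\le k^{2-5B}/4 .
\]

For a query $\psi$, take $F(a)=\E[\psi\mid x=x(a)]$ and use $\mu_0$ as the reference answer. Apply the last bound to the $q\le k^{2B}$ queries, and also to the success probability of the decoder as a function of $a$. With probability at least $1-1/k$, all these means are within $k^{-2B}\le1/T$ of their values for uniform words. In that case the answers are valid. If $n\le N\log_2(Q)/64$, the decoder then succeeds with probability at most $k^{-2B}+Q^{-N/64}$ by Lemma~\ref{lem:count}. Finally, $N\log_2Q\ge kl\log(k)/(38B)$.
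\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}(b)]
Let $N=l$, $Q=K^5$ and $d=\lceil9B/\epsilon\rceil$. Since $\log p\le6\log K$, it suffices to rule out $n\le l\log(K)/d$. Draw $K$ independent uniform words $a$, and let the population be uniform on the corresponding vectors $x(a)$. Their supports are the groups.

Let $\Pr_0$ be the law of a subject's data when the labels are fair coins independent of the features. The reference answer is $\mu_0=\E_0\psi$. The data for $x(a)$ have density
\[
1+\chi_a=\prod_{i=1}^n\big(1+y_i\operatorname{sign}\langle\phi_i,x(a)\rangle\big)
\]
with respect to $\Pr_0$. If $a$ and $a'$ agree in $j$ positions, then in $L^2(\Pr_0)$,
\[
\langle\chi_a,\chi_{a'}\rangle=\Big(1+\frac2\pi\arcsin\frac jl\Big)^n-1\in[0,\,K^{j/d}-1].
\]
A uniform $a'$ agrees with $a$ in $j$ positions with probability at most $(l/Q)^j$. So for every $a$ and $1\le d'\le d$,
\[
\E_{a'}\langle\chi_a,\chi_{a'}\rangle^{d'}\le\sum_{j\ge1}(lK/Q)^j\le2lK^{-4}.
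\]

Fix a query. If $\mu_0=0$ the reference answer is exact. Otherwise put $X_a=\langle\psi,\chi_a\rangle/\sqrt{\mu_0}$. For $u>0$, suppose the set $\mathcal W=\{a:X_a>u\}$ is nonempty. Since $\|\psi\|^2\le\mu_0$,
\[
u^2\le\big\|\E[\chi_a\mid a\in\mathcal W]\big\|^2=\E[\langle\chi_a,\chi_{a'}\rangle\mid a,a'\in\mathcal W].
\]
Jensen's inequality gives $u^{2d'}\le2lK^{-4}/\Pr(\mathcal W)$. The same argument applies to $-X_a$, so
\[
\Pr(|X_a|>u)\le4lK^{-4}u^{-2d'} .
\]

We use this twice. Taking $d'=1$ gives $\Pr(|X_a|>1/K)\le K^{-3/2}$ for large $K$. So the probability that at least $d$ of the $K$ words have $|X_a|>1/K$ is at most $K^{-d/2}$. Taking $d'=d$ shows that the probability that some word has $|X_a|>K^{\epsilon/4}$ is at most $K^{-\epsilon d/2}$. Outside these two events, whose total probability is at most $2K^{-4B}$, the true mean $\mu$ satisfies
\[
|\mu-\mu_0|\le\sqrt{\mu_0}\,\frac{1+dK^{\epsilon/4}}K\le\sqrt{\frac{\mu_0}{2T}}
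\]
for large $K$. It follows that $|\mu-\mu_0|^2\le\max\{\mu,|\mu-\mu_0|\}/T$, so $\mu_0$ is a valid answer.

A union bound covers all $K^B$ queries. Averaged over the population, the word of a new subject is uniform. Also $n\le l\log(K)/9\le l\log_2(Q)/64$. By Lemma~\ref{lem:count}, the decoder succeeds with probability $o(1)$.
\end{proof}

Theorem~\ref{thm:parity} is proved in the appendix.

\section{Conclusions}\label{sec:conc}

With enough related tasks, sparse overlapping groups can be exploited without being specified. In quasi-polynomial time, not knowing the groups costs only a constant factor in labels. In time polynomial in $\Gamma^B$, it costs $O(\log(k)/B)$ more labels per coefficient, and our lower bounds indicate that this cost is inherent.

These are worst case results. The lower bounds hold for particular ranges of the parameters, and their sharp form is proved only for statistical queries. Unless $\Gamma$ is small, the number of subjects required is far larger than in a typical fMRI study. It would be useful to know how partial anatomical knowledge reduces that number, and how to treat unknown correlations between the features.

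\appendix
\section{Proof of Theorem~\ref{thm:parity}}

We construct structured words that cannot be told apart from uniform words. As usual, the reduction simulates Gaussian features to as many bits as the estimator reads.

\emph{Constants.} Put $\alpha=1/(10^4C_0)$, and choose $\gamma\in(0,1/2)$ with binary entropy at most $\alpha$. Choose $\eta>0$ so small that $(e\eta/\gamma)^{\gamma/\alpha}\le2^{-8c_0-2}$. The reduction below runs in time $O(N^{c'})$, where $c'$ depends only on $c_0$. Let $d$ be given by the hypothesis for $\eta$ and $c'$. Choose $r$ with $(d/(d+1))^r\le\alpha$, and set
\[
B=L=l=(d+1)^r .
\]
These numbers stay fixed as $N\to\infty$. Put $b=\lceil\log_2(N)/(\alpha l)\rceil$ and $Q=2^b$. Suppose, for a contradiction, that an estimator has the stated time and risk for this $B$.

\emph{The words.} Start with $rN$ independent uniform strings of $d^rb$ bits. Then perform $r$ rounds, each with three steps.
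\begin{enumerate}
\item Replace each string by $d+1$ shorter strings: its $d$ equal parts, and their bitwise XOR with each bit flipped independently with probability $\eta$. Call the last one a \emph{check string}.
\item Add $N$ fresh uniform strings of the new length.
\item Reorder all the strings by a uniformly random permutation.
\end{enumerate}
The $r$ permutations are drawn once and shared by all subjects. All other randomness is drawn afresh for each subject. The result is a word $a$ of some length $N'$ over $\{0,1\}^b$, and the subject's vector is $x(a)$.

\emph{The words are structured.} Call the initial and the fresh strings \emph{roots}. There are $k=2rN$ of them. Each final symbol descends from one root. Each root has at most $l$ final descendants, and each initial string has exactly $l$. Hence $kl/2\le N'\le kl$.

The positions of the descendants of a root depend only on the permutations. Their values are determined by the bits of the root, of which there are at most $d^rb\le\alpha lb$, and by at most $lb$ noise bits. Call an outcome for a root \emph{typical} if at most $\gamma lb$ of its noise bits equal one. A root has at most $2^{2\alpha lb}=O(N^2)$ typical outcomes. Take one group for each root and typical outcome. For large $N$ there are at most $K=N^4$ groups.

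Since $\alpha l\ge1$, we have $p=N'Q\le N^3$ and $pKL\le N^8$ for large $N$. Take $T=\lceil N^{8c_0}\rceil$. An outcome is atypical with probability at most $(e\eta/\gamma)^{\gamma lb}\le N^{-8c_0-2}$. There are $kT$ outcomes in all, so the $T$ vectors are $(K,L,k,l)$-structured with probability $1-o(1)$.

\emph{A test.} Let $n=\lfloor N'b/64\rfloor$. For large $N$,
\[
n\ge\frac{k\log N}{128\alpha},\qquad D_B=k\log K+kl\le5k\log N .
\]
Given $T$ words, simulate $n$ examples for each with the sign link, for which $\sigma^2=\pi/2$. Run the estimator for its allotted time, and accept if a uniformly chosen subject has squared error at most $1/2$. This takes time $N^{c_1}$ for large $N$, where $c_1$ depends only on $c_0$.

For structured words the risk is at most $320\pi C_0\alpha\le1/8$. So the test accepts our words with probability at least $3/4-o(1)$. By Lemma~\ref{lem:count}, it accepts independent uniform words with probability $o(1)$.

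\emph{The hybrid argument.} Number the check strings $1,\dots,H$, earlier rounds first, so that $H=O(N)$. In hybrid $j$, the first $j$ check strings of every subject are replaced by uniform strings. Hybrid $0$ is our construction, and hybrid $H$ gives independent uniform words.

Suppose check string $j$ is created in round $i$. In hybrids $j-1$ and $j$, the inputs to round $i$ are independent uniform strings, independent of the earlier permutations. Given an oracle that is either a parity oracle or uniform, we simulate round $i$ as follows.

For each subject, draw $d^{r-i}b$ examples and read their $N+1$ coordinates as $N+1$ strings. Add $d$ uniform strings. These $N+d+1$ strings stand for check string $j$, the $d$ parts it is computed from, and the $N$ fresh strings. Generate the other strings of the round directly, as in hybrid $j$. Apply one uniform permutation, shared by all subjects, and run the remaining rounds. A parity oracle produces exactly hybrid $j-1$, whatever its hidden set. A uniform oracle produces hybrid $j$.

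Choose $j$ uniformly and apply the test. For large $N$, the acceptance probabilities under the two oracles differ by at least $1/(2H)$. Repeat the experiment $O(H^2)$ times with fresh randomness, and compare the acceptance frequency with the one obtained from uniform bits that we generate ourselves. This distinguishes the two oracles with error probability at most $1/3$. The time is $O(N^{c'})$ with $c'$ depending only on $c_0$, which contradicts the choice of $d$. \qed

\end{document}
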